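# RL with Perfect Process Rewards Provably Learns Chain-of-Thought, But Only Below a Sharp Look-Ahead Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A process verifier checks each step of a Chain-of-Thought (CoT) against the model's own earlier steps. Lyu et al. (2026) proved that reinforcement learning (RL) with such a verifier learns sparse Boolean functions when each step is credited with its own reward alone. The standard policy gradient also credits a step with later rewards. We determine when this is safe. To every monotone credit rule and every initial error rate we attach one explicit number, the *validity margin*. For policies with one logit per context, a positive margin implies that REINFORCE learns every task from polynomially many rollouts. A negative margin implies that on some task it converges to a wrong answer, although the verifier is exact and the model can represent the correct chain. From a uniform initialization, the critical discount factor is exactly $2/3$. For a trained attention head over $q$ candidates, it is $q/(2q-1)$. Natural tasks exhibit the failure. The undiscounted gradient learns every balanced Boolean formula, but on a circuit of fan-out two it destroys an accurate model for nearly exponential time, and on recursively decomposed PARITY it converges to chance accuracy.

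## 1 Introduction

Intermediate supervision makes hard functions learnable. Kim and Suzuki (2025) showed this for parity under supervised fine-tuning (SFT). Lyu et al. (2026) showed it for RL with *verifiable process rewards*, where a step is rewarded if it follows correctly from the steps that the model actually wrote. A step can then be learned while its predecessors are still wrong, so the whole chain is trained at once.

Their analysis truncates the policy gradient. The true gradient weights a step by the sum of its own and all later rewards, and the process-supervised algorithm of Shao et al. (2024) also uses such a sum. Lyu et al. keep only the first term. In practice, summed process rewards can make training collapse (Gao et al., 2024; Cheng et al., 2025), but those experiments use learned, imperfect verifiers. This leaves a basic question: *if the verifier is perfect, which ways of assigning its rewards to steps lead to a correct chain?*

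We answer this question. The obstacle comes from the same feature that lets the whole chain be trained at once: steps that follow an error are still rewarded. One wrong step can therefore pay for itself by making the remaining steps easy.

**Our contribution.**

- We identify the validity margin and show that its sign decides learnability. If it is positive, single-rollout REINFORCE learns every task (Thm. 3.1). If it is negative, REINFORCE converges to a wrong chain on some task (Thm. 3.2). This covers discounted sums, windows, minima and all other monotone rules. Only margin zero is left open.
- We obtain exact thresholds. With initial error $\epsilon$ per step, the critical discount is $1/(1+\epsilon)$. Without discounting, the critical error for chains of length $T$ is $1/(T-1)$. The same criterion governs trained attention (Prop. 3.3).
- We analyze the full gradient on specific Boolean functions. It succeeds on balanced formulas (Thm. 4.1). Fan-out two already attains the worst-case threshold up to a constant (Thm. 4.2). It fails permanently in the transformer of Lyu et al. on a five-gate circuit (Prop. 4.3), and on PARITY when the model must also decide to decompose the problem (Thm. 4.4).

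**Comparison with related works.** Besides Lyu et al. (2026), the closest work is Cheng et al. (2025), who trace observed collapses to summation and propose taking the minimum of future rewards. Farquhar et al. (2025) propose myopic optimization against multi-step reward hacking. The idea that look-ahead invites hacking is thus known. Our contribution is the exact boundary, with convergence proofs on both sides and no error in the verifier. Mousavi-Hosseini and Erdogdu (2026) prove guarantees for a process reward that checks the entire prefix, so that nothing is earned after an error. See App. A for further work.

**Organization.** Sec. 2 defines the model, Sec. 3 gives the general condition, and Sec. 4 treats specific functions. Proofs are in App. B and App. C.

## 2 Setup

### 2.1 Verified CoT Tasks

**Definition 2.1 (Task).** A prompt $x$ is drawn from a distribution on a finite set, and the model writes $y_1,\dots,y_T\in\{\pm1\}$. Step $t$ has a *context* $c_t=c_t(x,y_{<t})$ in a set of size $N$. A map $\phi$, unknown to the model, gives the correct token in each context. The verifier returns $v_t=\mathbf 1[y_t=\phi(c_t)]$, and step $t$ is *valid* if $v_t=1$.

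Each prompt has exactly one chain whose steps are all valid, which we call the correct chain. Let $L$ be the expected number of invalid steps. It bounds the probability of an incorrect chain, and the expected reward of Lyu et al. is $1-2L/T$. All chains have the same length, so none of our results comes from a length bias.

In a *circuit task*, each token should be a Boolean function of at most two prompt bits or earlier tokens. Its context consists of its position and the values of these inputs, so $N\le4T$. The decompositions of Lyu et al. are circuit tasks.

### 2.2 Policy and Credit Rules

The policy has one logit per context. It models a transformer whose attention already retrieves the relevant bits and whose readout is being trained. Sec. 3.3 trains the attention instead. For the analysis we orient each logit $\theta_c$ so that a step in context $c$ is valid with probability $p_c=1/(1+e^{-\theta_c})$. The algorithm does not depend on this orientation.

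**Definition 2.2 (Credit rule).** A credit rule gives step $t$ the credit $G_t(v_t,\dots,v_T)\in[-M,M]$. Each $G_t$ is nondecreasing in every argument, and
$$g_t:=G_t(1,1,\dots,1)-G_t(0,1,\dots,1)>0 .$$

Up to scale, the truncated gradient of Lyu et al. corresponds to $G_t=v_t$. The *full gradient* corresponds to $G_t=\sum_{u\ge t}v_u$.

REINFORCE (Williams, 1992) draws one fresh prompt and one rollout per iteration, and updates
$$\theta_c\leftarrow\theta_c+\eta X_c,\qquad X_c=\sum_{t}\mathbf 1[c_t=c]\,(v_t-p_c)\,(G_t-b_t).\tag{1}$$
Here $b_t\in[-M,M]$ is any baseline fixed before $y_t$ is sampled. We write $\theta^{(i)}$ for the iterates.

Define the advantage of a valid step, and its total over the visits to a context, by
$$\Delta_t=\mathbb E[G_t\mid x,y_{<t},v_t=1]-\mathbb E[G_t\mid x,y_{<t},v_t=0],\qquad H_c=\mathbb E\sum_t\mathbf 1[c_t=c]\,\Delta_t .$$
Conditioning on the prefix gives $\mathbb EX_c=p_c(1-p_c)H_c$. The *flow* is the corresponding differential equation
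$$\frac{d\theta_c}{ds}=p_c(1-p_c)H_c .\tag{2}$$
Time $s$ corresponds to $s/\eta$ rollouts. For the full gradient, (2) is gradient descent on $L$.

## 3 A Sharp Condition for Provable Learning

**Intuitive analysis.** Suppose that the initial model errs with probability $\epsilon\in(0,1)$ at each step. In the worst case, a valid step leads to contexts where the model is still at this level, while an invalid step leads to contexts that it has already mastered. If the second branch earns more credit, the model stops visiting the first and so stops improving there. We therefore compare the two branches:
$$\textbf{Validity margin:}\qquad \mu(G,\epsilon)=\min_t\Big\{\mathbb E\,G_t(1,V_{t+1},\dots,V_T)-G_t(0,1,\dots,1)\Big\},\tag{3}$$
where the $V_u$ are independent bits with $\Pr[V_u=0]=\epsilon$. The margin does not depend on the task.

### 3.1 Positive Margin

**Theorem 3.1 (Learnability).** Let $\mu=\mu(G,\epsilon)>0$, let $\delta\in(0,1)$, and let
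$$\eta\le\frac{\mu^2}{64M^3T^2\ln(3N/\delta)} .$$
For every task, and every initialization with $1-p_c\le\epsilon$ for all $c$, with probability at least $1-2\delta$,
$$\sum_{i\ge0}L(\theta^{(i)})^2\le\frac{4NT}{(1-\epsilon)\,\eta\,\mu\,\delta}.$$

In particular, $L(\theta^{(i)})\to0$. At the largest permitted step size, the number of iterates with $L>\alpha$ is polynomial in $N$, $T$, $M/\mu$, $1/(1-\epsilon)$, $1/\alpha$ and $1/\delta$. No assumption is made on how often any context is visited.

### 3.2 Negative Margin

**Theorem 3.2 (Failure under a perfect verifier).** Let $\mu=\mu(G,\epsilon)<0$, and initialize $1-p_c=\epsilon$ for all $c$.

**(a)** There is a task on which, with probability tending to one as $\eta\to0$, REINFORCE converges to the following policy: on at least $99\%$ of prompts, it makes exactly one invalid step and its last token is wrong. The number of contexts is polynomial in $MT/|\mu|$, $M/g_T$ and $1/(1-\epsilon)$.

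**(b)** There are $c,C>0$, depending only on $G$ and $\epsilon$, with the following property. For every large $n$, there is a task with at most $(n+2)T$ contexts, each used at only one position, on which the flow produces the correct chain with probability at most $0.01+C/(1+s)$ for all $s\le e^{cn}$.

The limit in (a) has reward at least $1-2/T$ and accuracy at most $1\%$. The construction uses two skills, each of which is needed after a correct use of the other. The model gives up the first because it is poor at the second. It then gives up the second because it has given up the first. Part (b) shows that the same threshold separates polynomial from exponential time when positions share no parameters.

### 3.3 Trained Attention

**Problem setup.** Let step $t$ offer $q\ge2$ candidates $z_{t,1},\dots,z_{t,q}\in\{\pm1\}$, which are functions of the prefix. Each context has an unknown index, denoted $*$, and the correct token is now $z_{t,*}$. The model has attention scores $\sigma_c=\operatorname{softmax}(W_c)$, initialized at $W_c=0$. It outputs $+1$ with probability $(1+\sum_j\sigma_{c,j}z_{t,j})/2$ and is trained by the policy gradient in $W$ with credit $G$.

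If the candidates are the visible tokens, this is the one-layer model of Lyu et al. with an affine activation. If they are the values of a gate on all pairs of visible tokens, the model must learn the wiring of a circuit.

**Proposition 3.3.** Let $\mu=\mu(G,1-1/q)$. If $\mu>0$, then on every task the flow satisfies
$$\int_0^sL\le \frac{Nq^2}{\mu}\ln(1+2MTs).$$
If $\mu<0$, the conclusion of Thm. 3.2(a) holds for this model.

### 3.4 Summary of the Learning Dynamics

Evaluating (3) gives the following table.

| Credit $G_t$ | Margin | Positive when |
|---|---|---|
| $v_t$ | $1$ | always |
| $\sum_{j=0}^{m}v_{t+j}$, with $m<T$ | $1-\epsilon m$ | $m<1/\epsilon$ |
| $\sum_{j\ge0}\gamma^jv_{t+j}$ | $1-\epsilon(\gamma+\dots+\gamma^{T-1})$ | for all $T$ iff $\gamma\le1/(1+\epsilon)$ |
| $\sum_{j\ge0}v_{t+j}$ | $1-\epsilon(T-1)$ | $\epsilon<1/(T-1)$ |
| $\min_{j\ge0}v_{t+j}$ | $(1-\epsilon)^{T-1}$ | always, but exponentially small |

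Terms beyond position $T$ are omitted. At the uniform initialization $\epsilon=1/2$, every discount $\gamma<2/3$ learns every task in polynomial time, and every $\gamma>2/3$ fails forever on some task. For attention the critical discount is $q/(2q-1)$, which decreases to $1/2$. The full gradient is guaranteed to work only if the initial model already makes about one error per chain or fewer.

## 4 PARITY and AND under the Full Gradient

The tasks of Thm. 3.2 are designed to defeat the credit rule. We now examine the full gradient on natural tasks.

The one-update result of Lyu et al. is unaffected by their truncation. Under uniform attention, the tokens on each level of their tree are exchangeable. The omitted terms are then equal across the entries of an attention column, and they sum to zero, so they vanish. The truncation can matter at later updates and on other circuits.

### 4.1 Formulas

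A circuit task is a *formula* if each token feeds at most one gate. Its depth is the largest number of gates on a path.

**Theorem 4.1 (Formulas are learned).** Consider a formula of depth $D$, with any gates and any prompt distribution. Let all initial errors be at most $1/2$, and let $\eta\le4^{-D}/(32T^3\ln(12T/\delta))$. With probability at least $1-2\delta$, REINFORCE with the full gradient satisfies
$$\sum_iL(\theta^{(i)})^2\le\frac{16\,T^2\,2^D}{\eta\delta}.$$

The balanced trees for $k$-PARITY, $k$-AND and $k$-OR have $2^D=k$. They are therefore learned from $\operatorname{poly}(k)$ rollouts.

### 4.2 AND

The picture changes once a token may be used twice. Let $x_1,x_2$ be uniform, and let $+1$ mean true. The first token should be $x_1\wedge x_2$. It is the root of a complete binary tree of depth $D$ in which every other token should copy its parent. The $k=2^D$ leaves are the outputs, and $T=2k-1$.

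**Theorem 4.2 (Fan-out two causes collapse).** There is an absolute constant $C$ such that the following holds for all large $D$. Initialize every context with error $\epsilon\in[2000/k,\,1/2]$. Under the flow of the full gradient, each output equals $+1$ with probability at most $16(D+2)/s$ whenever
$$C(D+1/\epsilon)\le s\le\exp\!\Big(\frac{k}{1000D}\Big).$$

For example, take $\epsilon=k^{-1/2}$. Each output is initially correct with probability at least $1-(D+1)\epsilon=1-o(1)$. RL with an exact verifier turns this model into the constant "false" and keeps it there for time $\exp(\Omega(k/\log k))$. By Thm. 3.1, RL succeeds when $\epsilon<1/(2k-2)$. This circuit therefore attains the general threshold up to a constant factor.

Reusing a token also causes failure in the transformer of Lyu et al. itself. There, a token is $+1$ with probability $\max(\sum_j\sigma_jz_j,0)$, where the $z_j$ are the visible tokens and $\sigma$ is a softmax of position-specific weights. Training starts from uniform attention and moves each weight by $\eta$ times the sign of its gradient.

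**Proposition 4.3.** Let $x_0=-1$ be a constant token and let $x_1,\dots,x_6$ be uniform. Let the gates be $y_1=x_1\wedge x_2$ and $y_j=y_1\wedge x_{j+1}$ for $2\le j\le5$. Each gate sees its two inputs and $x_0$. Let $\eta>\frac12\ln2$. One update with the truncated gradient gives $L=O(e^{-2\eta})$. One update with the full gradient makes all five tokens identically $-1$, and all later updates are zero.

### 4.3 PARITY

In Lyu et al., the attention mask supplies the recursive decomposition. We now let the model decide whether to carry it out. The target is $x_0x_1\cdots x_{2^D}$ on uniform inputs. The model traverses a complete binary tree of depth $D$ depth-first and keeps a running product, initially $x_0$.

- At an internal node it writes *split*, which is valid, or *skip*, which is invalid and drops the subtree. All internal nodes share one context.
- At leaf $j$ it writes the new running product. The context is the pair of the old product and $x_j$.
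- After the traversal it fills the remaining slots, up to $T=2^{D+1}-1$. These steps share one context, and a fixed filler token is valid.

The answer is the final running product. There are six contexts in total.

**Theorem 4.4 (PARITY is never learned).** Let $D\ge20$ and initialize uniformly. With probability tending to one as $\eta\to0$, REINFORCE with the full gradient converges to the policy that skips the root and then writes filler. Its reward tends to $1-2/T$ and its accuracy tends to $1/2$.

With any discount $\gamma<2/3$, the same model and verifier learn this task in polynomial time, by Thm. 3.1.

## 5 Discussion

Lyu et al. argued that comparisons of RL and SFT must control for the form of supervision. Our results show that they must also control for credit assignment. With the same exact verifier, a change of discount moves RL from polynomial-time learning to permanent failure. In our model, SFT with teacher forcing never lowers any $p_c$, whereas RL can destroy an accurate initialization. The margin also quantifies the warm start that guarantees success: for a weighted sum with unit weight on the current step, the per-step error times the total weight on later steps must be below one.

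**Limitations.** Our policies are tables or single attention heads over binary tokens. Thm. 3.1 needs its error bound in every context, including those reached only after a mistake. Thm. 3.2(b), Thm. 4.2 and the positive half of Prop. 3.3 concern the flow. We do not analyze clipping, group normalization or KL penalties.

## A Related Works

**Reward hacking.** Moya et al. (2026) and Arunkumar V et al. (2026) study hacking caused by errors in the verifier. Our verifier makes no errors.

**Policy gradient dynamics.** Li et al. (2021) construct MDPs on which softmax policy gradient converges only after exponential time. Our tasks are much more restricted, since the action with the best immediate reward is always optimal. Rubin and Ringel (2026) use context tables to study outcome rewards, and find traps numerically when parameters are tied. Laidlaw et al. (2023) relate the success of RL to whether acting greedily on the random policy's values is optimal. The validity margin is a condition of this kind, made uniform over all policies at least as accurate as the initial one.

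**Techniques.** That the noise of softmax policy gradient vanishes with its drift is known from bandits (Mei et al., 2023; Baudry et al., 2025), and Lemma B.1 adapts this idea. The ordering argument in Prop. 3.3 follows Mei et al. (2020). The recursions in Thm. 4.2 are those of broadcasting on trees (Evans et al., 2000), with a channel that changes during training.

## B Proofs of Section 3

### B.1 A Change of Variables

Let $F(\theta)=2\theta+2\sinh\theta$, so that $F'=1/(p(1-p))$. In the variables $f_c=F(\theta_c)$, the flow is
$$\dot f_c=H_c .$$
Write $\operatorname{err}(f)$ for $1-p$ as a function of $f$. Then $\operatorname{err}(-f)=1-\operatorname{err}(f)$ and $|\operatorname{err}'|=p^2(1-p)^2\le1/16$. Moreover $(1/\operatorname{err})'=p^2$. For $f\ge0$ this gives
$$\tfrac14\le(1/\operatorname{err})'(f)\le1,\qquad \operatorname{err}(f)\le\frac1{2+f/4}.\tag{4}$$
Let $d_c\le T$ be the expected number of visits to $c$. Then $|H_c|\le2Md_c$ and $L=\sum_cd_c(1-p_c)$.

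### B.2 Confinement

A *box* is a set $R=\{\theta:\omega_c\theta_c\ge\ell_c\text{ for all }c\in I\}$, where $I$ is a set of contexts and $\omega_c\in\{\pm1\}$. Put $\bar p_c=1-p_c$ if $\omega_c=1$, and $\bar p_c=p_c$ otherwise.

**Lemma B.1.** Suppose that $\omega_cH_c\ge g\,d_c$ on $R$ for all $c\in I$, where $0<g\le2M$. Let $\eta\le g/(8M^2T)$, and start with $\omega_c\theta^{(0)}_c\ge\ell_c+a$ for all $c\in I$, where $a>0$. Let $\nu$ be the first iteration outside $R$. Then, for each $c\in I$,
$$\Pr[\nu<\infty]\le|I|\exp\Big(-\frac{ga}{4M^2T\eta}\Big),\qquad \mathbb E\sum_{i<\nu}(d_c\bar p_c^{\,2})(\theta^{(i)})\le\frac{2e^{-\omega_c\theta_c^{(0)}}}{\eta g}.$$

*Proof.* We have $|X_c|\le2MT$. By Cauchy–Schwarz,
$$\mathbb EX_c^2\le4M^2T\,\mathbb E\sum_t\mathbf 1[c_t=c](v_t-p_c)^2=4M^2T\,p_c(1-p_c)d_c .$$
Put $\lambda_0=g/(4M^2T\eta)\ge2$. For $0<\lambda\le\lambda_0$ we have $|\lambda\eta X_c|\le1$. Since $e^u\le1+u+u^2$ for $|u|\le1$, at every point of $R$,
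$$\mathbb Ee^{-\lambda\eta\omega_cX_c}\le1-\lambda\eta g\,(1-\lambda/\lambda_0)\,p_c(1-p_c)d_c .$$
Taking $\lambda=\lambda_0$ shows that $e^{-\lambda_0\omega_c\theta_c}$, stopped at $\nu$, is a nonnegative supermartingale. The maximal inequality and a union bound give the first claim.

Now take $\lambda=1$ and use $e^{-\omega_c\theta_c}p_c(1-p_c)=\bar p_c^{\,2}$. Each iteration before $\nu$ lowers $e^{-\omega_c\theta_c}$ by at least $\eta g\,d_c\bar p_c^{\,2}/2$ in conditional expectation. Summing gives the second claim. ∎

**Lemma B.2.** Let $0<g\le2M$ and $0<\zeta\le1$. Suppose that $\Delta_t\ge g$ on every prefix whenever all errors $1-p_c$ are at most $\epsilon+\zeta$. Let all initial errors be at most $\epsilon$, and let $\eta\le g\zeta/(8M^2T\ln(3N/\delta))$. Then, with probability at least $1-2\delta$,
$$\sum_iL(\theta^{(i)})^2\le\frac{2NT}{(1-\epsilon)\eta g\delta}.$$

*Proof.* Apply Lemma B.1 to all contexts, with $\omega_c=1$, $\ell_c=\ln\frac{1-\epsilon}{\epsilon}-4\zeta$ and $a=4\zeta$. The sigmoid is $1/4$-Lipschitz, so errors on this box are at most $\epsilon+\zeta$. Hence $\Pr[\nu<\infty]\le\delta$. Since $\sum_cd_c=T$, we have $L^2\le T\sum_cd_c(1-p_c)^2$. Therefore $\mathbb E\sum_{i<\nu}L^2\le2NT/((1-\epsilon)\eta g)$, and Markov's inequality finishes the proof. ∎

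**Lemma B.3.** Suppose that $\omega_cH_c\ge h>0$ on a box $R$ for all $c\in I$, and that the flow lies in the interior of $R$ at some time $s$. Then, with probability tending to one as $\eta\to0$, REINFORCE from the same initialization has $\bar p_c\to0$ for all $c\in I$.

*Proof.* The right side of (2) is a polynomial in the $p_c$, so it is bounded and Lipschitz in $\theta$. The accumulated noise in (1) is a martingale with increments $O(\eta)$. By Doob's inequality, its maximum over $\lfloor s/\eta\rfloor$ iterations has second moment $O(\eta)$. Gronwall's inequality then gives $\theta^{(\lfloor s/\eta\rfloor)}\to\theta(s)$ in probability.

Apply Lemma B.1 from that iteration, with $g=h/T$ and a fixed small $a$. With probability tending to one, the iterates stay in $R$ and $\sum_id_c\bar p_c^{\,2}<\infty$. On $R$ we have $d_c\ge h/(2M)$, so $\bar p_c\to0$. ∎

### B.3 Proof of Theorem 3.1

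Suppose that all errors are at most $\epsilon'$. Generate each later step as $v_u=\mathbf 1[U_u\le p_{c_u}]$ with independent uniform $U_u$. Then $v_u\ge\mathbf 1[U_u\le1-\epsilon']$, whichever contexts occur. By monotonicity, the first term of $\Delta_t$ is at least the expectation in (3) at error rate $\epsilon'$. The second term is at most $G_t(0,1,\dots,1)$. Thus
$$\Delta_t\ge\mu(G,\epsilon').\tag{5}$$
The same coupling shows that changing the error rate by $\zeta$ changes the expectation in (3) by at most $2MT\zeta$. Lemma B.2 now applies with $g=\mu/2$ and $\zeta=\mu/(4MT)$. ∎

### B.4 Proof of Theorem 3.2

Let $t_0$ attain the minimum in (3). Since $g_T>0$, we have $t_0<T$. Set
$$\kappa=\frac{|\mu|}2,\qquad\beta=\frac{\kappa}{4MT},\qquad\rho=\min\Big(\frac1{100},\frac\beta2\Big),\qquad p_*=\min(1-\epsilon,\rho\beta).$$
Since $g_{t_0}>0$, we have $|\mu|\le2MT\epsilon$ and hence $\beta\le\epsilon/4$.

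**Step (i): the task.** The contexts are $A,B_1,\dots,B_n$, with correct token $+1$, and $O$, with correct token $-1$. A prompt consists of a uniform $j\in[n]$ and an independent type. All steps before $t_0$ have context $O$. The other contexts are as follows.

| Type | Probability | Step $t_0$ | Later steps if $y_{t_0}=+1$ | Later steps if $y_{t_0}=-1$ |
|---|---|---|---|---|
| 1 | $1-2\rho$ | $A$ | $B_j$ | $O$ |
| 2 | $\rho$ | $B_j$ | $A$ | $O$ |
| 3 | $\rho$ | $O$ | $O$ | $O$ |

Call step $t_0$ of types 1 and 2 a *branching step*. No other step affects later contexts, so all other advantages lie in $[0,2M]$. In particular, $H_O\ge\rho g_T$ always.

At a branching step, suppose that the steps on the valid branch have error at least $\epsilon-\beta$ and those on the invalid branch have error at most $\beta$. The coupling of App. B.3 then gives
$$\Delta_{t_0}\le\mu+4MT\beta=-\kappa .\tag{6}$$

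**Step (ii): a trap.** If $1-p_O\le\beta$ and $1-p_{B_j}\ge\epsilon-\beta$ for all $j$, then (6) gives
$$H_A\le-(1-2\rho)\kappa+2MT\rho\le-\kappa/2 .\tag{7}$$
If also $p_A\le p_*$, then (6) applies to type 2 as well, and
$$H_{B_j}\le\frac{-\rho\kappa+2MTp_A}{n}\le-\frac{\rho\kappa}{2n}.$$
These conditions define a box $R$ that satisfies the sign hypothesis of Lemma B.3, with $\omega_O=1$ and $\omega_A=\omega_{B_j}=-1$.

**Step (iii): the flow enters the trap.** Let $f_{\rm init}$ be the common initial value of the $f_c$. By (4), $|f_{\rm init}|\le4/\epsilon+4/(1-\epsilon)$. Put
$$s_1=\frac{|f_{\rm init}|+8/\beta}{\rho g_T},\qquad s_2=s_1+\frac2\kappa\Big(|f_{\rm init}|+2MTs_1+\frac8{p_*}\Big),\qquad n=\Big\lceil\frac{MTs_2}\beta\Big\rceil .$$
This $n$ is polynomial in the stated quantities.

For $s\ge s_1$ we have $f_O\ge8/\beta$, so $1-p_O<\beta/2$. Since $|H_{B_j}|\le2MT/n$, each $p_{B_j}$ moves by at most $\beta/8$ on $[0,s_2]$. Hence (7) holds on $[s_1,s_2]$. Together with $H_A\le2MT$ on $[0,s_1]$, this gives $f_A(s_2)\le-8/p_*$, so $p_A(s_2)<p_*/2$.

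The flow is therefore in the interior of $R$ at time $s_2$. By Lemma B.3, with probability tending to one, $p_A\to0$, every $p_{B_j}\to0$, and $p_O\to1$. On types 1 and 2, the limiting chain is invalid only at $t_0$ and ends in $-1$, while the correct chain ends in $+1$. This proves (a).

**Step (iv): no shared parameters.** For (b), let $n$ be arbitrary. Move the probability of type 2 to type 1, and give each position its own copies $O_t$ and $B_{j,t}$.

Advantages at $O_t$ are nonnegative, so the errors of these contexts never increase. Type 3 alone then gives $H_{O_t}\ge\rho(1-\epsilon)^Tg_t$. After a time independent of $n$, every $O_t$ has error at most $\beta$.

Let $s^*$ be the first time at which some $B_{j,t}$ has error $\epsilon-\beta$. By (6) and (4), $p_A\le C/(1+s)$ on $[0,s^*]$, with $C$ independent of $n$. Since $0\le H_{B_{j,t}}\le2Mp_A/n$, a finite $s^*$ satisfies
$$\beta\le\frac{MC}{8n}\ln(1+s^*).$$
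Thus $s^*\ge e^{cn}$ for large $n$. The correct chain has probability at most $\rho+p_A$, which proves (b). ∎

### B.5 Proof of Proposition 3.3

Let $\chi_{t,j}=\mathbf 1[z_{t,j}=z_{t,*}]$. Step $t$ is valid with probability $p_t=\sum_j\sigma_{c_t,j}\chi_{t,j}\ge\sigma_{c_t,*}$, and the flow is
$$\dot W_{c,j}=\sigma_{c,j}\,\mathbb E\sum_t\mathbf 1[c_t=c](\chi_{t,j}-p_t)\Delta_t .$$
With $Z_c=\sum_je^{W_{c,j}}$, it follows that
$$\frac d{ds}\big(e^{-W_{c,j}}-e^{-W_{c,*}}\big)=\frac1{Z_c}\,\mathbb E\sum_t\mathbf 1[c_t=c](1-\chi_{t,j})\Delta_t .$$

Suppose that $\mu>0$. As long as all advantages are nonnegative, $W_{c,*}$ remains a largest weight, so $p_t\ge1/q$. The argument for (5) then gives $\Delta_t\ge\mu$. By continuity, this holds for all time.

Hence $\sum_c\dot W_{c,*}\ge\mu L/q$. On the other hand, $\sum_jW_{c,j}=0$ is conserved, so $Z_c\ge1$ and $\frac d{ds}e^{-W_{c,j}}\le2MT$. Thus
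$$W_{c,*}=-\sum_{j\ne*}W_{c,j}\le q\ln(1+2MTs).$$
Combining the two bounds proves the first claim.

Suppose that $\mu<0$. Use the task of Thm. 3.2(a) with one candidate equal to $\phi(c)$ and $q-1$ candidates equal to $-\phi(c)$. The wrong candidates receive identical updates. The logit of a valid step starts at error $1-1/q$ and follows (1) with step size $\eta q/(q-1)$, so Thm. 3.2(a) applies. ∎

## C Proofs of Section 4

### C.1 Proof of Theorem 4.1

Let $\zeta=2^{-D-2}$, and suppose that all errors are at most $1/2+\zeta$. Fix a step $t$ and its prefix. The tokens that depend on $y_t$ form a path $t=t_0<t_1<\dots<t_m$ with $m\le D-1$. No other token reads a token on this path, so we may condition on all tokens off the path.

Let $K_j$ be the absolute difference, between the two values of $y_{t_j}$, in the expected number of invalid steps among $t_{j+1},\dots,t_m$. Then $K_m=0$, and the conditional advantage at $t$ is at least $1-K_0$.

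Let $a,a'$ be the errors of gate $t_{j+1}$ under the two values of $y_{t_j}$, and put $u=|a-a'|\le1/2+\zeta$. The probability that this gate outputs $+1$ changes by $u$ if its correct token is the same in both cases, and by $|1-a-a'|\le1-u$ otherwise. Both quantities are at most $1-u+2\zeta$, so
$$K_j\le u+(1-u+2\zeta)K_{j+1}.$$
If $K_{j+1}\le1$, this gives $1-K_j\ge(1-K_{j+1})/2-2\zeta$. By induction, $1-K_j\ge2^{j-m}-4\zeta>0$. Hence $\Delta_t\ge2^{-D}$.

Apply Lemma B.2 with $\epsilon=1/2$, $g=2^{-D}$, $M=T$ and $N\le4T$. ∎

### C.2 Proof of Theorem 4.2

A token affects only its descendants, so by symmetry the parameters depend only on the depth and the correct token. Let $a_j=\operatorname{err}(f_j^+)$ and $b_j=\operatorname{err}(f_j^-)$ be the errors at depth $j$ when the correct token is $+1$ and $-1$, respectively.

Let $P_j$ be the probability that a token at depth $j$ is $+1$. Let $K_j$ be the expected number of invalid steps strictly below such a token when it is $+1$, minus the same quantity when it is $-1$. With $P_{-1}=1/4$ and $K_D=0$,
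$$P_j=b_j+(1-a_j-b_j)P_{j-1},\qquad K_{j-1}=2\big[(a_j-b_j)+(1-a_j-b_j)K_j\big].\tag{8}$$
The flow is
$$\dot f_j^+=w_j(1-K_j),\qquad\dot f_j^-=u_j(1+K_j),$$
where $w_0=u_0=1/4$, and $w_j=P_{j-1}=1-u_j$ for $j\ge1$.

**Step (i): "false" is learned quickly.** Consider the closed convex cone on which $f_j^-\ge|f_j^+|$ for all $j$. It contains the initialization. On it, $b_j\le a_j\le1-b_j$, so (8) gives $K_j\ge0$ and $P_j\le1/2$. Thus $u_j\ge\max(w_j,1/4)$ and $\dot f_j^-\ge|\dot f_j^+|$. The vector field maps the cone into itself, so Euler steps, and hence the flow, stay in it.

Consequently $f_j^-\ge s/4$, and (4) and (8) give
$$b_j\le\frac{16}s,\qquad P_j\le\frac{1-a_0}4+\frac{16(j+1)}s .\tag{9}$$

**Step (ii): a small gap at the leaves is amplified.** The coefficients $a_j-b_j$ and $1-a_j-b_j$ in (8) are nonnegative and sum to $1-2b_j$. For $s\ge64D$, it follows that $K_{j-1}\ge r\min(1,K_j)$ with $r=2-1/D\ge3/2$. Since $K_{D-1}=2(a_D-b_D)$ and $r^{D-1}\ge k/4$,
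$$K_0\ge\min\{3/2,\;k(a_D-b_D)/2\}.\tag{10}$$

**Step (iii): the gap at the leaves.** Let $\tau(s)=\int_0^sP_{D-1}$. By time $s$, $f_D^+$ has increased by $\tau$ and $f_D^-$ by $s-\tau$. By (4),
$$\frac1{a_D}\le\frac1\epsilon+\tau,\qquad\frac1{b_D}-\frac1{a_D}\ge\frac{s-2\tau}4 .$$
By (9), $P_{D-1}\le0.28$ for $s\ge600D$, so $\tau\le300D+0.28s$. Put $s_0=15000D+10/\epsilon$. For $s\ge s_0$ we have $\tau\le0.3s$ and $1/\epsilon\le0.1s$, so $s-2\tau\ge1/\epsilon+\tau\ge1/a_D$. Hence $b_D\le4a_D/5$, and
$$a_D-b_D\ge\frac1{5(1/\epsilon+\tau)} .\tag{11}$$

**Step (iv): the collapse persists.** Let $s^*$ be the first time at which $1/\epsilon+\tau=k/15$, possibly infinite. For large $D$, the assumption $\epsilon\ge2000/k$ gives $1/\epsilon+6s_0\le k/30$. Since $\tau(18s_0)\le6s_0$, we have $s^*>18s_0$.

On $[s_0,s^*]$, (10) and (11) give $K_0\ge3/2$, so $\dot f_0^+\le-1/8$. Also $f_0^+(s_0)\le4/\epsilon+s_0/4\le s_0$. Therefore $f_0^+\le-s/16$ on $[18s_0,s^*]$, and so $1-a_0\le64/s$ there. By (9), on this interval,
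$$P_j\le\frac{16(D+2)}{s}\quad\text{for all }j\le D .$$
Integrating gives $\tau(s)\le6s_0+32D\ln s$. A finite $s^*$ must then satisfy $k/15\le k/30+32D\ln s^*$, so $s^*\ge\exp(k/(960D))$. ∎

### C.3 Proof of Proposition 4.3

Consider the open set of weights on which, for each gate, the scores of its two inputs differ by less than its score $\sigma_0$ on $x_0$. There, gate $j$ outputs $-1$ unless both inputs are $+1$. In that case it outputs $+1$ with probability $p_j=\max(1-2\sigma_0,0)$. Hence
$$L=\frac{1-p_1}4+\frac{p_1}8\sum_{j=2}^5(1-p_j).$$
Initially every $p_j$ equals $1/3$. Both updates treat the two inputs of a gate equally, so the weights remain in this open set.

Each gate's own error term decreases in its own $p_j$. The truncated update therefore raises the two input weights and lowers the weight of $x_0$. This gives $\sigma_0=1/(1+2e^{2\eta})$ for every gate, and $L=O(e^{-2\eta})$.

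In contrast, $\partial L/\partial p_1=-1/4+1/3>0$. The full update moves the first gate in the opposite direction, to $\sigma_0=e^{2\eta}/(2+e^{2\eta})>1/2$. Now $p_1=0$ on a neighborhood of the weights. There all tokens are $-1$ and $L$ is constant, so the gradient vanishes. ∎

### C.4 Proof of Theorem 4.4

**Step (i): the flow.** Suppose that the four leaf contexts have equal logits. They are then visited equally often, because the running product is uniform and independent of the next bit, and each has advantage $1$. Their logits therefore remain equal along the flow.

Let $a$ be the leaf error and $b$ the filler error. Let $p$ be the probability of splitting, and put $z=2p$. The expected number of visited nodes at depth $j$ is $z^j$, so
$$L=Tb+(1-p-b)\sum_{j=0}^{D-1}z^j+(a-b)z^D .$$
We have $H_{\rm split}=-2\,\partial L/\partial z$, where
$$\frac{\partial L}{\partial z}=\Big(\frac12-b\Big)\sum_{j=1}^{D-1}jz^{j-1}+\Big(a-b-\frac12\Big)Dz^{D-1}.$$
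Filler steps have advantage $1$, so $H_{\rm fill}\ge(1-p)(T-1)$.

While $z\le1+1/D$, we have $z^D<3$, $|H_{\rm split}|\le6D^2$ and $H_{\rm fill}\ge(T-1)/3$. By time $24/(T-1)$, $p$ has therefore risen by at most $9D^2/(T-1)<1/(2D)$. So $z<1+1/D$ still holds, and (4) gives $b\le1/4$.

Whenever $b\le1/4$ and $z\le1+1/D$, we have $z^{j-1}\ge z^{D-1}/3$ for $j\le D$. Thus, for $D\ge20$,
$$\frac{\partial L}{\partial z}\ge\frac14+z^{D-1}\Big[\frac1{12}\Big(\frac{D(D-1)}2-1\Big)-\frac{3D}4\Big]\ge\frac14 .$$
Both conditions then persist, and $H_{\rm split}\le-1/2$. Hence $p\to0$ and $b\to0$ along the flow.

**Step (ii): a trap.** Consider the box $p\le1/(16T^2)$, $b\le1/(8T)$, with arbitrary leaf logits. Skipping the root costs at most $9/8$ invalid steps in expectation. Splitting it costs at least $2(1-p)\ge15/8$, from its two children alone. The advantage at the root is thus at most $-3/4$.

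The split context has at most $pT$ other visits in expectation, each with advantage at most $T$. So on this box, $H_{\rm split}\le-3/4+pT^2\le-1/2$ and $H_{\rm fill}\ge1/2$.

By Step (i), the flow enters the interior of the box. Lemma B.3 gives $p\to0$ and $b\to0$ for REINFORCE, with probability tending to one as $\eta\to0$. The limiting chain has one invalid step. Its answer is $x_0$, which equals the parity with probability $1/2$. ∎
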